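\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\Remark}{\medskip\noindent{\bf Remark: }}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Stability of Large Flocks Biased Toward the Leader:\\
the Optimal Growth Rate under Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an asymmetric string of $N$ point masses with constant feedback gains, an oscillation of the leader is amplified exponentially in $N$. We find the least possible growth when the linear feedback may have memory and may depend on time. All agents use the same law and the same clock, the law is independent of $N$ and exponentially stabilizing, and no messages are exchanged. For strings whose weights are biased toward the leader, the least harmonic amplification is of order exactly $\sqrt N$. Among time-periodic laws it is of order exactly $N$. More generally, let the agents have no poles in the open right half plane, and let $n\geq2$ be the highest multiplicity of an imaginary pole. A stable, proper actuator with a delay is allowed. Then the two optimal orders are $N^{n-3/2}$ and $N^{n-1}$. The same holds, with depth in place of $N$, on all directed graphs whose random walk reaches the leader in mean time comparable to the depth. For point masses the order $\sqrt N$ is attained without memory, by modulating the position gain with the Rudin--Shapiro sequence.
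\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $N$ cars behind a leader. Each car gives weight $1-\rho$ to the car ahead and weight $\rho$ to the car behind. It accelerates in proportion to the weighted relative position and velocity, with constant gains $f$ and $g$. Veerman \cite{V} showed that an oscillation of the leader is then amplified exponentially in $N$, unless $\rho=\frac12$, in which case the growth is linear (see also \cite{TVS}). The question behind that work is which interactions make the growth as slow as possible. It was raised there also for longer ranges of interaction and for general communication graphs.

For time-invariant feedback the answer is discouraging. If the loop contains two integrators, no compensator avoids exponential growth when $\rho=0$ \cite{SPH}, or when $\rho<\frac12$ \cite{HMHS1,HMHS2}. Related obstructions for longer ranges are in \cite{MB}. Known remedies give the cars something more to work with, such as their absolute velocity, different weights for positions and velocities \cite{CHV}, or information relayed by their neighbors \cite{HT}.

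Here each agent keeps the single error signal that it has in \cite{V}, but may process it by \emph{any} causal linear rule, including rules that depend on time. The table shows the least order of harmonic amplification for $\rho<\frac12$. The first row is known. We prove the other two, each with matching upper and lower bounds.
\begin{center}
\begin{tabular}{l|c|c}
feedback & point masses & $n\geq 2$ integrators\\ \hline
time-invariant & exponential & exponential\\
periodic in time & $N$ & $N^{n-1}$\\
arbitrary & $N^{1/2}$ & $N^{n-3/2}$
\end{tabular}
\end{center}
Thus a string in which nobody looks back can have a smaller harmonic amplification than the symmetric string with constant gains. Yet no exponentially stabilizing linear rule keeps it bounded. The exponents do not depend on lags, delays or zeros of the actuator, nor on the range of the interaction, as long as the weights are biased toward the leader. The price is a common clock, and for a general agent also exact knowledge of its transfer function. We do not determine the optimal order for $\rho=\frac12$.

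The lower bound rests on an identity: the errors caused by one orbit of the leader are averages of the \emph{positions} caused by another. The errors cannot all be small, since signals travel at finite speed. The closest earlier result that allows time dependence is that of Farnam and Sarlette \cite{FS}. They use finite speed to show, in discrete time and even for nonlinear rules, that disturbances spread over the \emph{whole} string produce unbounded errors. Their argument does not cover a perturbation of the leader alone.

For the upper bound, each agent adds small wiggles to its orbit, which its observers read. A leader that oscillates at the frequency of the wiggles feeds a false signal into the flock, and about $N$ such contributions add up. We sign the wiggles with the Rudin--Shapiro sequence \cite{R}, so that at every frequency the sum is only of order $\sqrt N$.

Several ingredients are borrowed. That time dependence helps decentralized control goes back to Anderson and Moore \cite{AM}. Splitting the response into first order waves with different speeds is the idea of serial consensus \cite{HT}, where it requires relayed information. We also use the lifting scheme \cite{Sw} and the standard internal model form of a controller. The memoryless law uses Kapitza's averaging mechanism, known as vibrational control (\cite{Me}, and \cite{QPBG} for networks).

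The model is set up in Section \ref{sec:model}, and the results are stated in Section \ref{sec:stab}. Section \ref{sec:asym} constructs the optimal law, and Section \ref{sec:harm} proves both bounds. Section \ref{sec:memoryless} returns to the equations of \cite{V}. Two calculations are left to the Appendix.

\medskip
\noindent{\bf Notational Conventions:} We write $\partial=d/dt$ and $\hat x(\omega)=\int x(t)e^{-i\omega t}dt$. Signals may be complex. They start from rest, that is, they vanish near $t=-\infty$, unless we indicate otherwise. The positive constants $c$ and $C$ may depend on the agent and on the law. Outside Definition \ref{def:asym}, Equation (\ref{eq:kernel}) and the proofs of asymptotic stability, they never depend on the graph.

\section{The Model}\label{sec:model}

Agent $0$ is the leader and its orbit is given. Let $z_k$ be the deviation of agent $k$ from its place in the formation. Each agent $k\in\{1,\dots,N\}$ has weights $w_{kj}\geq0$ with $\sum_{j=0}^Nw_{kj}=1$. Its \emph{target} is $\bar z_k=\sum_jw_{kj}z_j$, and it observes only the \emph{error} $e_k=\bar z_k-z_k$. The equations are
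\begin{equation}\label{eq:model}
\alpha(\partial)z_k=Hu_k+d_k,\qquad u_k=\cC e_k .
\end{equation}
Here $\alpha$ is a real monic polynomial of degree $\nu\geq1$ whose roots lie in the closed right half plane. The actuator $H$ has transfer function $e^{-\theta s}b(s)/a(s)$ with $\theta\geq0$. The polynomials $a$ and $b$ are real, $\deg b\leq\deg a$, the roots of $a$ have negative real part, and $b$ is coprime to $\alpha$. So $H$ is convolution with an exponentially decaying measure on $[0,\infty)$. The forces $d_k$ are locally bounded, and are zero except where stability is discussed. A point mass has $\alpha(s)=s^2$ and $H=1$.

A \emph{law} is any real linear map $\cC$, from $C^{\nu-1}$ signals to measurable signals, such that
\begin{equation}\label{eq:law}
|\cC e(t)|\leq C\sup_{s\leq t}\;e^{C(t-s)}\sum_{j<\nu}|\partial^je(s)| .
\end{equation}
This includes delays and all linear compensators with bounded time-dependent coefficients. Picard iteration in an exponentially weighted norm shows that (\ref{eq:model}) has a unique solution starting from rest. A law is \emph{periodic} if it commutes with some nonzero shift of time. Orbits of the leader are assumed to have a locally bounded $\nu$-th derivative.

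Let $Q=(w_{kj})_{k,j\geq1}$, and let $P=I-Q$ be the reduced Laplacian, so that $e=P(z_0\mathbf 1-z)$. Regard the $w_{kj}$ as transition probabilities of a random walk, and let $\tau$ be the time at which the walk reaches $0$. We assume that $0$ can be reached from every $k$. Then $Q$ has spectral radius less than 1. The \emph{depth} $D$ is the largest graph distance from an agent to the leader. We put
\[
\tau_*=\max_k\E_k\tau=\|P^{-1}\|_\infty\geq D .
\]
By Markov's inequality and the Markov property, $\tau>j\lceil2\tau_*\rceil$ has probability at most $2^{-j}$. Hence
\begin{equation}\label{eq:moments}
\E_k\tau^p\leq C_p\,\tau_*^p\qquad(p\geq0).
\end{equation}

A family of graphs is \emph{biased toward the leader} if $\tau_*/D$ is bounded. For example, suppose that $w_{kj}=0$ for $|k-j|>R$ and that $\sum_jw_{kj}(k-j)\geq v>0$ for all $k$, with $R$ and $v$ fixed. Then $N/R\leq D\leq\tau_*\leq N/v$. The \emph{$\rho$-string} of \cite{V} has $w_{k,k-1}=1-\rho$ and $w_{k,k+1}=\rho$ for $k<N$, and $w_{N,N-1}=1$. For $\rho<\frac12$ it is such an example, with $R=1$ and $v=1-2\rho$.

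\section{Stability of Flocks}\label{sec:stab}

\begin{defn}\label{def:asym}
A flock is `asymptotically stable' if there are $C,\varepsilon>0$, which may depend on the graph, such that for $z_0=0$ and all $k$, $t$ and $d$
\begin{equation}\label{eq:stable}
|u_k(t)|+\sum_{j<\nu}|\partial^jz_k(t)|\leq C\int_{-\infty}^te^{-\varepsilon(t-s)}\max_i|d_i(s)|\,ds .
\end{equation}
A law is `admissible' if the single follower ($N=1$, $w_{10}=1$) is asymptotically stable.
\end{defn}

For point masses with constant gains this is the usual condition on the eigenvalues.

Subtracting $z_0$ from all orbits turns the motion of the leader into the forces $d_k=-\alpha(\partial)z_0$. So in an asymptotically stable flock $z_k=K_kz_0$, where
\begin{equation}\label{eq:kernel}
K_kx(t)=x(t)-\int_{-\infty}^tY_k(t,s)\,\alpha(\partial)x(s)\,ds,\qquad|Y_k(t,s)|\leq Ce^{-\varepsilon(t-s)} .
\end{equation}
We set $K_0=I$. The formula also makes sense for $x(t)=e^{i\omega t}$. Fix a smooth $\chi$ that increases from 0 to 1 on $[0,1]$ and is constant on either side. Call $\chi(t-t_0)e^{i\omega t}$ a \emph{switched oscillation}. Then $K_ke^{i\omega\cdot}$ is the limit of the responses to these as $t_0\to-\infty$.

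\begin{defn}\label{def:harm}
The `harmonic amplification' and the `peak amplification' of an asymptotically stable flock are
\[
A=\max_{0\leq k\leq N}\;\sup_{\omega\in\R}\|K_ke^{i\omega\cdot}\|_\infty,\qquad
B=\max_{0\leq k\leq N}\;\sup_{\|x\|_\infty\leq1}\|K_kx\|_\infty .
\]
\end{defn}

Clearly $1\leq A\leq B$. For a time-invariant law, $A$ is the peak of the frequency response as in \cite{V}, except that we take the worst agent instead of the last one. Here is the main result.

\begin{theo}\label{theo:main}
Let $n$ be the highest multiplicity of a root of $\alpha$ on the imaginary axis.

\noindent{\bf i)} Suppose that all roots of $\alpha$ are imaginary. There is a law that makes the flock on every graph asymptotically stable, with
\[
B\leq C\tau_*^{\,n-1}\qquad\text{and, if }n\geq2,\qquad A\leq C\tau_*^{\,n-3/2}.
\]
There is also a periodic law that makes every flock asymptotically stable, with $A\leq B\leq C\tau_*^{\,n-1}$.

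\noindent{\bf ii)} Suppose that $n\geq2$. For every admissible law there is a $c>0$ such that all asymptotically stable flocks satisfy
\[
A\geq c\,D^{n-1/2}/\tau_*\qquad\text{and}\qquad B\geq c\,D^n/\tau_* .
\]
If the law is periodic, then also $A\geq c\,D^n/\tau_*$.

\noindent{\bf iii)} Suppose that $\alpha$ has a root with positive real part. For every admissible law there is a $c>0$ such that all asymptotically stable flocks satisfy $A\geq c\,e^{cD}/\tau_*$.
\end{theo}

\begin{cory}
Let all roots of $\alpha$ be imaginary and $n\geq2$. Take a family of graphs that is biased toward the leader, and consider the admissible laws that stabilize all its members. The least order of $A$ is $D^{n-3/2}$, and among periodic laws it is $D^{n-1}$. The least order of $B$ is $D^{n-1}$. One law, independent of the family, is optimal for both $A$ and $B$.
\end{cory}

Our second result concerns the equations of \cite{V} with time-dependent gains:
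\begin{equation}\label{eq:fg}
\ddot z_k=f(t)\,e_k+g(t)\,\dot e_k .
\end{equation}
(Our $f$ and $g$ have the opposite sign to those in \cite{V}.) Let $(\epsilon_\ell)_{\ell\in\Z}$ be the Rudin--Shapiro signs of Lemma \ref{lem:RS}.

\begin{theo}\label{theo:fg}
{\bf i)} Let $g=3$, and let $f(t)=\epsilon_\ell\,\frac{4\pi}{\delta}\cos\frac{2\pi t}{\delta}$ for $\ell\delta\leq t<(\ell+1)\delta$. If $\delta>0$ is smaller than an absolute constant, then (\ref{eq:fg}) is asymptotically stable on every graph and $A\leq C\sqrt{\tau_*}$.

\noindent{\bf ii)} Let $f$ and $g$ be bounded and measurable, and suppose that they define an admissible law. Let $1-\lambda$ be the spectral radius of $Q$. Then all asymptotically stable flocks satisfy $A\geq c\,\lambda^{-1/6}$.
\end{theo}

So for the $\rho$-string with $\rho<\frac12$, the optimum $\sqrt N$ is already attained by (\ref{eq:fg}). For $\rho\in(\frac12,1)$ we have $\lambda=O\big((\frac{1-\rho}{\rho})^N\big)$ by \cite[Proposition 4.1]{V}, and exponential growth persists for all such gains. For $\rho=\frac12$ we have $\lambda=1-\cos\frac{\pi}{2N}$, so $A\geq cN^{1/3}$. We do not know whether this last bound is sharp.

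\section{Asymptotic Stability}\label{sec:asym}

In this section all roots of $\alpha$ are imaginary. We first build the operator $T$ that is to take the target of an agent to its orbit. Then we find a law that realizes it.

\medskip\noindent{\bf Sampling.}
Let $V$ be the space of all solutions on $\R$ of $\alpha(\partial)v=0$. It has dimension $\nu$ and is invariant under shifts, and $b(\partial)$ is invertible on it. Its elements are analytic, so they are determined by their values at suitable points $t_1,\dots,t_\nu\in[0,\frac12]$. For a continuous $x$ and $\ell\in\Z$, let $(\cS x)_\ell$ be the element of $V$ that agrees with $x$ at the points $\ell+t_j$. We measure the $\ell$-th term of a sequence in $V$ by its maximum on $[\ell-1,\ell+1]$.

Choose a smooth $\varphi\geq0$, supported in $(-\frac12,1)$ and equal to 1 near $[0,\frac12]$, with $\sum_\ell\varphi(t-\ell)=1$. For a sequence $v=(v_\ell)$ in $V$ put
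\[
\cJ v(t)=\sum_\ell\varphi(t-\ell)\,\big(b(\partial)^{-1}v_\ell\big)(t) .
\]
Near $[\ell,\ell+\frac12]$ the function $b(\partial)\cJ v$ equals $v_\ell$. Therefore $\cS\,b(\partial)\cJ=I$.

\medskip\noindent{\bf Channels.}
Let $i\beta$ be a root of $\alpha$ of multiplicity $\mu$. The corresponding component of $v_\ell$ is $e^{i\beta t}p_\ell(t)$, where $p_\ell$ is a polynomial of degree less than $\mu$. Define $\mu$ scalar sequences, the \emph{channels}, by
\[
X_{0,\ell}=p_\ell(\ell),\qquad X_{j,\ell}=p_\ell(\ell-j)-p_{\ell-j}(\ell-j)\quad(0<j<\mu).
\]
If $\mu\geq2$, we then multiply the last channel $X_{\mu-1,\ell}$ by $\epsilon_\ell$. Doing this for all roots defines a map $\cW$. It is a bijection, because the channels prescribe the $\mu$ values $p_\ell(\ell),\dots,p_\ell(\ell-\mu+1)$. Both $\cW$ and $\cW^{-1}$ are causal, have finite memory, and are bounded in the supremum norm. If $v_\ell$ does not depend on $\ell$, then $X_0$ is a polynomial in $\ell$ of degree less than $\mu$, and the other channels vanish.

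\medskip\noindent{\bf Propagation.}
Let $q$ be the delay $(qX)_\ell=X_{\ell-1}$, put $\Delta=1-q$, and fix an integer $r\geq\theta+2$. On the channels of each root we let a matrix $M$ of polynomials in $q$ act. If $\mu=1$, take $M=q^r$.

If $\mu\geq2$, choose a real polynomial $\gamma(q)$ with $q^r\gamma\equiv1\pmod{\Delta^\mu}$. Let $\Gamma$ be the companion matrix, with ones on the superdiagonal and the coefficients in the last row, of
\[
\big(y-(1-\gamma)\big)^{\mu-1}\big(y-(q-\gamma)\big),
\]
regarded as a polynomial in $y$. Put
\[
M=q^r(\gamma I+\Gamma)=q^r(I+Z),\qquad\text{where }Z=\Gamma+(\gamma-1)I .
\]
Both $1-\gamma$ and $q-\gamma$ are divisible by $\Delta$. So the first column of $\Gamma$ is divisible by $\Delta^\mu$, and $M$ fixes $(X_0,0,\dots,0)$ whenever $X_0$ is a polynomial of degree less than $\mu$. Let $J$ be the matrix with ones on the superdiagonal and zeros elsewhere. Setting $q=1$, and using the Cayley--Hamilton theorem, we find
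\begin{equation}\label{eq:Z}
Z\equiv J\pmod\Delta,\qquad Z^\mu=-\Delta Z^{\mu-1}.
\end{equation}

Now define
\[
T=b(\partial)\,\cJ\,\cW^{-1}M\,\cW\cS,\qquad
Ux(t)=\big(a(\partial)\,\cJ\,\cW^{-1}M\,\cW\cS x\big)(t+\theta).
\]
These operators are real, because conjugate roots are treated alike, and $HU=T$. There is an $R$ such that $Tx(t)$, $Ux(t)$, and each of their derivatives are bounded by $C\sup_{(t-R,\,t-1]}|x|$. Moreover $T$ is the identity on $V$, and $U$ maps $V$ into $V$. Finally,
\begin{equation}\label{eq:Tm}
T^m=b(\partial)\,\cJ\,\cW^{-1}M^m\,\cW\cS\qquad(m\geq1).
\end{equation}

\begin{prop}\label{prop:powers}
For all $m\geq1$ we have $\|T^mx\|_\infty\leq Cm^{n-1}\|x\|_\infty$, whatever the signs $\epsilon_\ell$. With the Rudin--Shapiro signs and $n\geq2$, every switched oscillation $x$ satisfies $\|T^mx\|_\infty\leq Cm^{n-3/2}$, uniformly in $\omega$ and $t_0$.
\end{prop}

\Proof By (\ref{eq:Tm}) it suffices to bound $M^mX$, where $X$ is the part of $\cW\cS x$ that belongs to one root. For $\mu=1$ the operator $M^m$ is a shift. Let $\mu\geq2$. By (\ref{eq:Z}) and induction,
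\[
(I+Z)^m=\sum_{j\leq\mu-2}\binom mjZ^j+h_mZ^{\mu-1},\qquad h_0=0,\quad h_{m+1}=qh_m+\binom m{\mu-2}.
\]
Thus
\[
h_m=\sum_{j=0}^{m-1}\binom{m-1-j}{\mu-2}q^j .
\]
The coefficients of $h_m$ are nonnegative, nonincreasing, and at most $m^{\mu-2}$. So the absolute values of the coefficients of $\Delta h_m$ add up to at most $2m^{\mu-2}$. Since $Z^{\mu-1}\equiv J^{\mu-1}\pmod\Delta$, and $J^{\mu-1}$ reads only the last channel, we obtain
\[
\|M^mX\|_\infty\leq\|h_mX_{\mu-1}\|_\infty+Cm^{\mu-2}\|X\|_\infty .
\]
This gives the first statement.

Now let $x$ be a switched oscillation. Then $X_{\mu-1,\ell}$ vanishes for $\ell<t_0-C$. For $\ell>t_0+C$ it equals $\epsilon_\ell e^{i(\omega-\beta)\ell}$ times a number that is independent of $\ell$ and bounded uniformly in $\omega$. By Lemma \ref{lem:RS}, its sum over any interval of at most $m$ integers is at most $C\sqrt m$ in absolute value. Abel's inequality gives $\|h_mX_{\mu-1}\|_\infty\leq Cm^{\mu-2}\sqrt m$. \QED

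The law is defined by
\begin{equation}\label{eq:optimal}
\xi=U(e+H\xi),\qquad\cC e=\alpha(\partial)\xi .
\end{equation}
Since $U$ delays by at least one unit of time, $\xi$ is determined recursively, and $|\xi(t)|\leq\sum_{j\geq1}C^j\sup_{s\leq t-j}|e(s)|$. The same bound holds for the derivatives of $\xi$, so (\ref{eq:law}) is satisfied. The agent uses only samples of its error and its own past commands. If all $\epsilon_\ell$ are replaced by 1, the law has period 1.

\begin{prop}\label{prop:stable}
For any signs $\epsilon_\ell$, the law (\ref{eq:optimal}) makes every flock asymptotically stable. In the absence of forces, $z_k=T\bar z_k$.
\end{prop}

\Proof Let $y_k$ solve $\alpha(\partial)y_k=d_k$. Equation (\ref{eq:model}) gives $z_k=H\xi_k+y_k$, so $e_k+H\xi_k=\bar z_k-y_k$. Hence
\begin{equation}\label{eq:closed}
z_k=T\bar z_k+(I-T)y_k,\qquad u_k=\alpha(\partial)U\bar z_k-\alpha(\partial)Uy_k .
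\end{equation}
Forces acting before time $t-R$ change $y_k$ on $[t-R,\infty)$ by an element of $V$. Both $I-T$ and $\alpha(\partial)U$ annihilate $V$. So $\alpha(\partial)Uy_k(t)$ and $\partial^j(I-T)y_k(t)$, for $j<\nu$, are bounded by $C\int_{t-R}^t|d_k|$.

For $z_0=0$, iteration of (\ref{eq:closed}) gives the locally finite sum $z=\sum_{m\geq0}Q^mT^m(I-T)y$. The operator $T^m$ has memory at most $mR$. By Proposition \ref{prop:powers},
\[
|z_k(t)|\leq C\sum_{m\geq0}\|Q^m\|_\infty(m+1)^{n-1}\int_{t-(m+1)R}^t\max_i|d_i(s)|\,ds .
\]
Since $\|Q^m\|_\infty$ decays exponentially, $z_k$ obeys the bound in (\ref{eq:stable}). By (\ref{eq:closed}) so do $u_k$ and the derivatives of $z_k$. \QED

\section{Harmonic Stability}\label{sec:harm}

In this section the law is any admissible one. For the single follower, let $T$ take the orbit of the leader to the orbit of the follower. Let $G$ take the force to the orbit of the follower when the leader is at rest. For the law (\ref{eq:optimal}) this $T$ is the operator constructed above. Subtracting the orbit of the leader, as before (\ref{eq:kernel}), and using the bound on $u$ in (\ref{eq:stable}), we get for some $\varepsilon>0$
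\begin{equation}\label{eq:single}
(I-T)x=G\alpha(\partial)x,\qquad
|\alpha(\partial)Tx(t)|\leq C\int_{-\infty}^te^{-\varepsilon(t-s)}|\alpha(\partial)x(s)|\,ds .
\end{equation}

\begin{lem}\label{lem:walk}
If $x$ vanishes for $t\leq0$, then
\begin{equation}\label{eq:speed}
|T^mx(t)|\leq Ce^{Ct}\,\frac{(Ct)^m}{m!}\,\sup_{[0,t]}|\alpha(\partial)x| .
\end{equation}
In every flock, $z_k=\E_k\,T^\tau z_0$ and $\bar z_k=\E_k\,T^{\tau-1}z_0$ for $k\geq1$.
\end{lem}

\Proof Iterating the inequality in (\ref{eq:single}) bounds $\alpha(\partial)T^mx$, and variation of constants then gives (\ref{eq:speed}). Agent $k$ is a single follower of its own target, so $z_k=T\bar z_k$. Substitute these equations into themselves $m$ times. The result is $\E_k[T^\tau z_0;\,\tau\leq m]$ plus the $k$-th entry of $Q^mT^mz$. The latter tends to zero by (\ref{eq:speed}), which holds with any starting time. Averaging over the first step of the walk gives the formula for $\bar z_k$. \QED

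\noindent{\bf Proof of Theorem \ref{theo:main} i):} Take the law (\ref{eq:optimal}), with the Rudin--Shapiro signs or, for the periodic law, with all signs equal to 1. Stability is Proposition \ref{prop:stable}. By Lemma \ref{lem:walk} and Proposition \ref{prop:powers}, $B\leq C\max_k\E_k\tau^{n-1}$. With the Rudin--Shapiro signs and $n\geq2$, the response of agent $k$ to any switched oscillation is at most $C\,\E_k\tau^{n-3/2}$. Let $t_0\to-\infty$ and apply (\ref{eq:moments}). \QED

The next result is the key to the lower bounds. It says that a small amplification forces the errors to be small.

\begin{prop}\label{prop:key}
Let the flock be asymptotically stable, and let $d=\alpha(\partial)z_0$ be bounded with compact support. Then for all $k$
\[
\|e_k\|_\infty\leq CA\,\|d\|_2\qquad\text{and}\qquad\|e_k\|_\infty\leq CB\,\|d\|_\infty .
\]
If the law is periodic, then also $\|e_k\|_\infty\leq CA\,\|\hat d\|_1$.
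\end{prop}

\Proof We apply Lemma \ref{lem:walk} twice, first to the orbit $z_0$ of the leader and then to the orbit $Gd=(I-T)z_0$:
\begin{equation}\label{eq:identity}
e_k=\E_k\,T^{\tau-1}(I-T)z_0=\sum_jw_{kj}\,K_j(Gd).
\end{equation}
Since $\|Gd\|_\infty\leq C\|d\|_\infty$, the bound with $B$ follows.

Next, every $x$ in the Sobolev space $W^{\nu,2}(\R)$ satisfies
\begin{equation}\label{eq:wiener}
|K_jx(t)|\leq\frac{A}{2\pi}\,\|\hat x\|_1 .
\end{equation}
For Schwartz functions this is Fourier inversion in (\ref{eq:kernel}). It extends because both sides are continuous on $W^{\nu,2}$. Indeed $\|\hat x\|_1\leq C\|x\|_{W^{1,2}}$ by the Cauchy--Schwarz inequality. Admissibility, Young's inequality and (\ref{eq:model}) give $\|Gd\|_{W^{\nu,2}}\leq C\|d\|_2$. So $\|\widehat{Gd}\|_1\leq C\|d\|_2$, and the first bound follows from (\ref{eq:identity}) and (\ref{eq:wiener}).

Now let the law have period $2\pi/\Omega$. By (\ref{eq:stable}), $G$ extends to all bounded forces. The function $y=Ge^{i\omega\cdot}$ and its derivative are bounded uniformly in $\omega$, and $e^{-i\omega t}y(t)$ is periodic. Write $y(t)=\sum_\ell c_\ell(\omega)e^{i(\omega+\ell\Omega)t}$. Parseval's identity gives
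\[
\sum_\ell\big(1+(\omega+\ell\Omega)^2\big)|c_\ell(\omega)|^2\leq C,
\]
so $\sum_\ell|c_\ell(\omega)|\leq C$ uniformly in $\omega$. If $\hat d$ is integrable, superposition yields $\|\widehat{Gd}\|_1\leq C\|\hat d\|_1$. Use (\ref{eq:identity}) and (\ref{eq:wiener}) again. \QED

\noindent{\bf Proof of Theorem \ref{theo:main} ii) and iii):} Since $A$, $B$ and $\tau_*$ are at least 1, we may assume that $D$ is large. Let agent $k$ be at distance $D$ from the leader, so that $\tau\geq D$ for the walk started at $k$. Put $L=c_0D$. Both orbits $z_0$ chosen below vanish for $t\leq0$, and have $d=\alpha(\partial)z_0$ bounded independently of $D$. For $m\geq D$ we have $(CL)^m/m!\leq(eCc_0)^m$. So if $c_0$ is small and $D$ is large, Lemma \ref{lem:walk} gives $|z_k(L)|\leq\frac12$. Because $z_0\mathbf 1-z=P^{-1}e$,
\begin{equation}\label{eq:lag}
|z_0(L)|-\tfrac12\leq\tau_*\max_j\|e_j\|_\infty .
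\end{equation}

For ii), let $i\beta$ be a root of multiplicity $n$. Fix a smooth $\psi$, supported in $(0,2)$, with $\psi(1)=1$. Take $z_0(t)=e^{i\beta t}\psi(t/L)$. Then $|z_0(L)|=1$ and
\[
d(t)=e^{i\beta t}\sum_{j=n}^\nu\frac{\alpha^{(j)}(i\beta)}{j!}\,L^{-j}\psi^{(j)}(t/L).
\]
Hence $\|d\|_2\leq CL^{1/2-n}$ and $\|d\|_\infty+\|\hat d\|_1\leq CL^{-n}$. Proposition \ref{prop:key} and (\ref{eq:lag}) give all three inequalities.

For iii), take $z_0(t)=\chi(t)e^{s_0t}$, where $\alpha(s_0)=0$ and $\re s_0>0$. Now $d$ is a fixed function supported in $[0,1]$, and (\ref{eq:lag}) gives $e^{L\re s_0}-\frac12\leq CA\tau_*$. \QED

\Remark Apart from the period, the lower bounds depend on the law only through the constants in (\ref{eq:stable}) for the single follower. So they also hold for laws tuned to the graph, provided these constants (and, for the periodic bound, the period) stay fixed.

\medskip
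We close this section by showing that the clocks of the agents cannot be set arbitrarily.

\begin{prop}
Let $n\geq2$ and $\rho=0$. Suppose that all agents use the same admissible periodic law, but each shifts it in time by its own phase. Then for some choice of the phases $A\geq e^{cN}$.
\end{prop}

\Proof The average of the shifted operators $T$ over one period commutes with all shifts. So it multiplies $e^{st}$ by a number $\Theta(s)$. By (\ref{eq:single}), $\Theta$ is analytic for $\re s>-\varepsilon$, the function $1-\Theta$ is divisible by $\alpha$, and $|\Theta(s)|\leq C/(\varepsilon+\re s)$. In particular $\Theta$ is not constant, while $\Theta(i\beta)=1$ and $\Theta'(i\beta)=0$ at a multiple root. By Hopf's lemma $|\Theta|$ exceeds 1 somewhere in the right half plane. Being bounded there, it also exceeds 1 at some $i\omega$. For independent uniform phases, the mean response of agent $N$ to $e^{i\omega t}$ is $\Theta(i\omega)^Ne^{i\omega t}$. \QED

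\section{Feedback without Memory}\label{sec:memoryless}

\noindent{\bf Proof of Theorem \ref{theo:fg} i):} We have $f=\dot F$, where $F(t)=2\epsilon_\ell\sin(2\pi t/\delta)$ on the $\ell$-th interval. Until the last step, the constants do not depend on $\delta$.

\medskip\noindent{\it Averaging.} For complex $\lambda$ with $|1-\lambda|\leq2$ consider
\begin{equation}\label{eq:mode}
\ddot y+\lambda(fy+3\dot y)=0 .
\end{equation}
The vector $\xi=(\lambda y,\;\dot y+\lambda Fy)^T$ satisfies $\dot\xi=-\lambda\Lambda(t)\xi$, where
\[
\Lambda=\begin{pmatrix}F&-1\\F^2-3F&3-F\end{pmatrix}.
\quad\text{On each interval its mean is}\quad
\bar\Lambda=\begin{pmatrix}0&-1\\2&3\end{pmatrix},
\]
with eigenvalues 1 and 2. Thus $S(t)=\int_0^t(\Lambda-\bar\Lambda)$ satisfies $|S|\leq C\delta$. For small $\delta$ the substitution $\eta=(I+\lambda S)\xi$ is invertible, and it gives
\begin{equation}\label{eq:normal}
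\dot\eta=\big(-\lambda\bar\Lambda+\lambda^2E(t,\lambda)\big)\eta,\qquad
E=(\bar\Lambda S-S\Lambda)(I+\lambda S)^{-1},\qquad|E|\leq C\delta .
\end{equation}

\noindent{\it Stability.} An eigenvalue $\lambda$ of $P$ has $|1-\lambda|<1$, so $|\lambda|^2<2\re\lambda$. In a basis that diagonalizes $\bar\Lambda$, the norm of $\eta$ therefore decays at a rate of at least $(1-C\delta)\re\lambda$. This is positive when $\delta$ is below an absolute constant. Triangularizing $P$ turns (\ref{eq:fg}) into a cascade of such equations, which proves asymptotic stability.

\medskip\noindent{\it A kernel estimate.} Put $\lambda=1-\zeta$, and write $[\,\cdot\,]_m$ for the coefficient of $\zeta^m$. Let $\Phi(t,s)$ and $\Psi(t,s)$ be the propagators of $\xi$ and $\eta$. We claim that
\begin{equation}\label{eq:claim}
\int_{-\infty}^t\sqrt{1+t-s}\;\big|[\Phi(t,s)]_m\big|\,ds\leq C\sqrt{m+2}.
\end{equation}
Cauchy's estimates give $|[E]_r|\leq C\delta2^{-r}$ and $|[(I+\lambda S)^{\pm1}]_r|\leq C2^{-r}$, uniformly in time. So it suffices to prove (\ref{eq:claim}) for $\Psi$. Iterating Duhamel's formula in (\ref{eq:normal}) gives
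\[
\Psi(t,s)=\sum_{j\geq0}\lambda^{2j}\int_{s<t_1<\dots<t_j<t}
e^{-\lambda\bar\Lambda\sigma_j}E(t_j)\cdots e^{-\lambda\bar\Lambda\sigma_1}E(t_1)\,e^{-\lambda\bar\Lambda\sigma_0}\,dt_1\cdots dt_j ,
\]
where $\sigma_0,\dots,\sigma_j$ are the gaps between $s,t_1,\dots,t_j,t$.

Split each exponential along the two eigenspaces of $\bar\Lambda$. The $j$-th integrand becomes a sum of $2^{j+1}$ terms. Each is the scalar $\lambda^{2j}e^{-\lambda\sigma}$, with $\sigma=\sum_ic_i\sigma_i$ and $c_i\in\{1,2\}$, times a matrix. The Taylor coefficients of that matrix are dominated by a sequence that does not depend on the times and has sum at most $C(C\delta)^j$. The scalar has coefficients
\[
[\lambda^{2j}e^{-\lambda\sigma}]_m=\pi_m^{(2j)}(\sigma),\qquad\text{where }\pi_m(\sigma)=e^{-\sigma}\sigma^m/m! .
\]
When we also integrate over $s$, the gaps range over $(0,\infty)^{j+1}$. The image of Lebesgue measure under $\sigma$ is at most $\sigma^jd\sigma/j!$, and $t-s\leq\sigma$. By Lemma \ref{lem:poisson}, the $j$-th term of the series contributes at most $C(C\delta)^j4^j\sqrt{m+2}$. For small $\delta$ these bounds can be summed, which proves (\ref{eq:claim}).

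\medskip\noindent{\it The response.} Let $Y(t,s)$ solve (\ref{eq:mode}) with $y(s)=0$ and $\dot y(s)=1$. Then $\lambda Y=\Phi_{12}$, and so $\partial_sY=(\Phi(t,s)\Lambda(s))_{12}$. The formal series $\sum_{m\geq0}\zeta^m\,T^{m+1}x$ solves (\ref{eq:mode}) with right hand side $fx+3\dot x$. Variation of constants and an integration by parts give
\[
T^{m+1}x(t)=\int_{-\infty}^t[\partial_sY(t,s)]_m\Big(\int_s^tfx\;-\;3x(s)\Big)\,ds .
\]
The integral of $f(t)e^{i\omega t}$ over the $\ell$-th interval is $\epsilon_\ell e^{i\omega\delta\ell}$ times a bounded number independent of $\ell$. So for a switched oscillation, Lemma \ref{lem:RS} gives $|\int_s^tfx|\leq C\sqrt{1+t-s}$, where $C$ now depends on $\delta$. By (\ref{eq:claim}), $\|T^mx\|_\infty\leq C\sqrt m$. Lemma \ref{lem:walk} and (\ref{eq:moments}) finish the proof. \QED

\noindent{\bf Proof of Theorem \ref{theo:fg} ii):} By the Perron--Frobenius theorem there is a probability vector $p$ with $pP=\lambda p$. The function $y=z_0-pz$ satisfies
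\[
\lambda y=pe,\qquad\ddot y+\lambda(fy+g\dot y)=\ddot z_0 .
\]
Let $\Phi(t,s)$ now be the propagator of $(y,\dot y)$, and put $Y=\Phi_{12}$. Any unit state can be produced from rest by a bounded force acting for one unit of time. So (\ref{eq:stable}), with equal forces on all agents, shows that $\Phi$ decays exponentially in $t-s$.

Fix $t$, and extend $Y(t,\cdot)$ by zero for $s>t$. Then $y(t)=\int Y(t,s)\ddot z_0(s)\,ds$. Proposition \ref{prop:key} gives $\|Y(t,\cdot)\|_2\leq CA/\lambda$. Taking $z_0=e^{i\omega t}$ shows that the Fourier transform of $Y(t,\cdot)$ is at most $2A/\omega^2$ in absolute value. Split Plancherel's integral at $|\omega|=\lambda^{2/3}$ to obtain
\begin{equation}\label{eq:upper}
\|\partial_sY(t,\cdot)\|_2^2\leq CA^2\lambda^{-2/3}.
\end{equation}

For a bound in the other direction, let $v=(1,-\lambda g)^T$, so that $\partial_sY=-(\Phi(t,s)v(s))_1$. For $t\geq0$ the matrix
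\[
\Sigma(t)=\Phi(t,0)\Phi(t,0)^T+\int_{-\infty}^t\Phi(t,s)v(s)v(s)^T\Phi(t,s)^T\,ds
\]
is positive definite and bounded, and $\Sigma_{11}=\|\partial_sY(t,\cdot)\|_2^2+o(1)$ as $t\to\infty$. Differentiating, and using the Cauchy--Schwarz inequality, we find
\[
\frac d{dt}\log\det\Sigma=-2\lambda g+v^T\Sigma^{-1}v\geq-2\lambda\|g\|_\infty+\frac1{\Sigma_{11}} .
\]
As $\det\Sigma$ is bounded, $\limsup_{t\to\infty}\Sigma_{11}\geq c/\lambda$. Together with (\ref{eq:upper}) this gives $A^2\geq c\lambda^{-1/3}$. \QED

\section{Appendix: Technical Results}

Both results are classical in substance. The first is due to Shapiro and Rudin \cite{R}. The second rests on the norm of the Laguerre polynomials.

\begin{lem}\label{lem:RS}
There are signs $\epsilon_\ell=\pm1$, $\ell\in\Z$, such that $\big|\sum_{\ell\in I}\epsilon_\ell e^{i\omega\ell}\big|\leq10\sqrt{|I|}$ for every interval $I$ of integers and every real $\omega$.
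\end{lem}

\Proof Define polynomials by $R_0^\pm=1$ and $R_{j+1}^\pm(\zeta)=R_j^+(\zeta)\pm\zeta^{2^j}R_j^-(\zeta)$. On the unit circle $|R_j^+|^2+|R_j^-|^2=2^{j+1}$. For $\ell\geq0$ let $\epsilon_\ell$ be the coefficient of $\zeta^\ell$ in $R_j^+$ for large $j$, and put $\epsilon_{-1-\ell}=\epsilon_\ell$. On a dyadic interval of length $2^j$ the signs are, up to sign and reversal, the coefficients of $R_j^+$ or $R_j^-$. So the sum over that interval is at most $2^{(j+1)/2}$ in absolute value. Now $I$ is a disjoint union of dyadic intervals, at most two of each length. Sum the geometric series. \QED

\begin{lem}\label{lem:poisson}
Let $\pi_m(\sigma)=e^{-\sigma}\sigma^m/m!$. For all $j,m\geq0$,
\[
\int_0^\infty\sqrt{1+\sigma}\;\frac{\sigma^j}{j!}\,\big|\pi_m^{(2j)}(\sigma)\big|\,d\sigma\leq2^j\sqrt{m+2}.
\]
\end{lem}

\Proof Put $r=2j$. The function $h=\sigma^r\pi_m^{(r)}/\pi_m$ is a monic polynomial of degree $r$. At $0$ it vanishes to order at least $r-m$, while $\pi_m$ vanishes to order $m$. So $r$ integrations by parts produce no boundary terms, and
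\[
\int_0^\infty\frac{\sigma^r\big(\pi_m^{(r)}\big)^2}{\pi_m}\,d\sigma=\int_0^\infty h\,\pi_m^{(r)}\,d\sigma=\int_0^\infty h^{(r)}\pi_m\,d\sigma=r! .
\]
Also $\int_0^\infty(1+\sigma)\pi_m\,d\sigma=m+2$. Apply the Cauchy--Schwarz inequality and $\sqrt{(2j)!}\leq2^jj!$. \QED

\end{document}
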